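# Maximum Bipartite Flow with Adaptive Channel Width: Beating 1 − 1/e by a log log m / log m Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless network with adaptive channel width, each base-station trades the capacity of its links against the number of clients it reaches. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan gave a randomized $(1-1/e)$-approximation for maximizing throughput in such a network, and showed that the problem is APX-hard. We give a deterministic polynomial-time algorithm with ratio
$$1-\frac1e+\Big(\frac1{4e}-o(1)\Big)\frac{\ln\ln m}{\ln m},$$
where $m$ is the number of clients. The guarantee holds against their linear program, for which we show that the constant $1/(4e)$ is exact. One may replace $m$ by any bound $\Delta$ such that each base-station either reaches at most $\Delta$ clients or has its positive critical capacities within a factor $\Delta$ of each other. The gain must vanish as $\Delta$ grows: we prove that every constant ratio above $1-1/e$ is NP-hard to achieve on general instances. Assuming the Unique Games Conjecture, the ratio $1-1/e+\ln\ln\Delta/\ln\Delta$ is NP-hard for every sufficiently large constant $\Delta$, so our gain is of optimal order in $\Delta$.

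## 1 Introduction

A transmitter that widens its channel sends data faster but over a shorter distance. When every base-station can make this choice, link capacities become part of the solution, and maximizing throughput is no longer an ordinary flow computation. Azar et al. [4] modeled this as the *maximum bipartite flow problem with adaptive channel width*. Their main theorem is a randomized algorithm with approximation factor $e/(e-1)$, that is, ratio $1-1/e$. In this paper we improve that ratio and bound how much further it can be improved.

**Problem Definition.** There are $n$ base-stations and $m$ clients. A base-station $B$ has a *budget* $\beta(B)\ge0$, a client $C$ has a *demand* $\alpha(C)>0$, and each pair has a *critical capacity* $\eta(B,C)\ge0$. All data are rational. We choose an *assigned capacity* $\tau(B)$ for each $B$. The link $(B,C)$ then has capacity $\tau(B)$ if $\tau(B)\le\eta(B,C)$, and capacity zero otherwise. The goal is to maximize the total flow subject to these capacities, with at most $\beta(B)$ leaving $B$ and at most $\alpha(C)$ entering $C$. Let OPT denote the optimum.

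We say that $B$ *reaches* $C$ if $\eta(B,C)>0$, and we discard base-stations that reach nobody. Let $\eta_{\min}(B)$ and $\eta_{\max}(B)$ be the smallest and largest positive critical capacities at $B$. The *spread* of an instance is
$$\max_B\ \min\Big\{\text{number of clients reached by }B,\ \ \frac{\eta_{\max}(B)}{\eta_{\min}(B)}\Big\}.$$
It never exceeds $m$. We write $\gamma(\Delta)=\ln\ln\Delta/\ln\Delta$ and $x_+=\max\{x,0\}$.

**Related Work.** Azar et al. [4] round a linear program independently at each base-station. Their analysis uses an inequality for truncated sums similar to one of Andelman and Mansour [1]. They also prove APX-hardness. We know of no later improvement to either bound.

The constant $1-1/e$ is familiar from welfare maximization. With $k$ submodular players, Feldman, Naor and Schwartz [7] obtain essentially $1-(1-1/k)^k\approx 1-1/e+1/(2ek)$. In our problem, scales of channel width play the role of players. Feige and Vondrák [6] beat $1-1/e$ by a constant for generalized assignment and for submodular welfare with demand queries. Like them, we use the structure of the fractional solutions on which simple rounding is tight.

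Our lower bounds encode a hypergraph coloring problem by channel widths. The hard hypergraphs come from known techniques. For NP-hardness we adapt the reduction of Khot, Lipton, Markakis and Mehta [9], which builds on Feige's [5]. For the sharper bound we use the Unique Games Conjecture (UGC) of Khot [8] and the pairwise independent test of Austrin and Mossel [3], without folding as in Austrin and Håstad [2]. A proof of the UGC is given in a recent preprint [11]. We keep it as an explicit hypothesis in the one statement that needs it.

**Our Results.** We first limit what any algorithm can gain over $1-1/e$.

**Theorem 1.**

*(a) For every $\varepsilon>0$ there is a constant $\Delta$ such that achieving ratio $1-1/e+\varepsilon$ on instances of spread at most $\Delta$ is NP-hard.*

*(b) There is a constant $c>0$ such that no deterministic polynomial-time algorithm has ratio $1-1/e+(\ln m)^{-c}$ for all large $m$, unless every problem in NP can be solved in quasi-polynomial time.*

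*(c) Assume the UGC. For every sufficiently large constant $\Delta$, achieving ratio $1-1/e+\gamma(\Delta)$ on instances of spread at most $\Delta$ is NP-hard.*

Our main result is an algorithm whose gain matches part (c) up to a constant factor. Let $Z\ge\mathrm{OPT}$ be the value of the linear program of [4], recalled in Section 2.1.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given an integer $\Delta\ge3$ and an instance of spread at most $\Delta$, finds a solution of value at least*
$$\big(1-1/e+c_\Delta\,\gamma(\Delta)\big)Z .$$
*Here $c_\Delta>0$ depends only on $\Delta$, and $c_\Delta\to1/(4e)$ as $\Delta\to\infty$.*

The choice $\Delta=\max\{m,3\}$ covers every instance. For bounded spread the gain is a positive constant, which we have not tried to optimize. The limit $1/(4e)$ cannot be improved against this linear program.

**Theorem 3.** *For every sufficiently large $\Delta$, there is an instance with at most $\Delta$ clients for which*
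$$\mathrm{OPT}\le\Big(1-\frac1e+\Big(\frac1{4e}+o(1)\Big)\gamma(\Delta)\Big)Z .$$

The idea behind Theorem 2 is as follows. Independent rounding is tight only when clients are served in an all-or-nothing manner by many unlikely options. If the options of a base-station differ in total flow, we gain by favoring the larger ones. If two options have comparable widths but serve different clients, we gain by blending them into one that serves clients partially. If neither happens, the base-station has essentially one option per scale of width, and only $O(\log\Delta/\log\log\Delta)$ scales matter. Its options are then likely enough that independent rounding itself gains.

## 2 An Algorithm for Maximum Bipartite Flow

### 2.1 The Linear Program

In the following relaxation from [4], $\tau$ ranges over the positive critical capacities at $B$. We maximize $\sum_{B,\tau,C}f_\tau(B,C)$ over $f,p\ge0$ subject to
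$$\begin{aligned}
\textstyle\sum_C f_\tau(B,C)&\le p(B,\tau)\beta(B) &&\forall B,\tau,\\
\textstyle\sum_{B,\tau} f_\tau(B,C)&\le\alpha(C)&&\forall C,\\
f_\tau(B,C)&\le p(B,\tau)\min\{\tau,\alpha(C)\}\,\mathbf 1[\tau\le\eta(B,C)]&&\forall B,\tau,C,\\
\textstyle\sum_\tau p(B,\tau)&=1&&\forall B.
\end{aligned}$$
Its value $Z$ is at least OPT, since any useful assigned capacity can be raised to the next critical capacity. We assume $Z>0$.

**Plans and Profiles.** A *plan* for $B$ is a vector $g$, indexed by clients, such that

- $0\le g(C)\le\alpha(C)$ for all $C$;
- $|g|:=\sum_Cg(C)\le\beta(B)$;
- $\max_{C'}g(C')\le\eta(B,C)$ whenever $g(C)>0$.

Its *width* is $w(g)=\max\{\eta_{\min}(B),\max_Cg(C)\}$. Every client in the support of $g$ has $\eta(B,C)\ge w(g)$, so $B$ can send $g$ by setting $\tau(B)=w(g)$. After the excess at each client is discarded, a choice of one plan $g_B$ per base-station gives a solution of value $\sum_C\min\{\alpha(C),\sum_Bg_B(C)\}$.

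A *profile* consists of independent, finitely supported random plans, one per base-station. We write $\operatorname{val}(\cdot)$ for its expected value. An optimal LP solution defines the *basic profile* $G$, in which $G_B=f_\tau(B,\cdot)/p(B,\tau)$ with probability $p(B,\tau)$. Sampling from $G$ is the algorithm of [4]. Put
$$V_B=\mathbb E|G_B|,\qquad \lambda_C=\sum_B\mathbb E\,G_B(C)/\alpha(C).$$
We call $\lambda_C$ the *load* of $C$. We have $\lambda_C\le1$ and $\sum_BV_B=\sum_C\alpha(C)\lambda_C=Z$.

The method of conditional expectations derandomizes any profile.

**Lemma 1.** *Given an explicit rational profile $G'$ and a positive integer $K$, a solution of value at least $\operatorname{val}(G')-Z/K$ can be found deterministically in time polynomial in $K$ and the input size.*

*Proof.* Round each entry of each plan down to a multiple of $Z/(Knm)$. This loses at most $Z/K$. A plan is a feasible solution on its own, so its entries are at most $Z$. The inflow at a client therefore takes at most $Kn^2m+1$ values. Its distribution can be computed by convolution, also after some plans have been fixed. Fix the plans one at a time without decreasing the conditional expected value. ∎

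### 2.2 Two Alternative Profiles

Fix a rational $\varepsilon\in(0,1/20]$ and an integer $L\ge10$, and let $\delta=1/(4L)$.

**Tilting.** To obtain the profile $G^{\rm tilt}$, multiply the probability of each outcome $g$ of $G_B$ by
$$1+\frac{\varepsilon}{20}\Big(\mathbf 1[\,|g|>V_B]-\Pr[\,|G_B|>V_B]\Big).$$
The new probabilities are nonnegative and sum to one.

**Blending.** For a vector $0\le g\le\alpha$, define its *fractionality*
$$\varphi(g)=\sum_Cg(C)\Big(1-\frac{g(C)}{\alpha(C)}\Big).$$
This function is nonnegative and 1-Lipschitz in the $\ell_1$ norm. We would like to increase fractionality by taking convex combinations of plans. Such a combination need not be a plan, but the next lemma repairs it.

**Lemma 2.** *Let $g,g'$ be plans for $B$ with $w(g)\le w(g')\le Lw(g)$, and let $b=(1-\delta)g+\delta g'$. We can compute in polynomial time a random plan $H=H(g,g')$ with at most two outcomes such that*

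1. *$\mathbb E|H|=|b|$;*
2. *$|\mathbb EH(C)-b(C)|\le\delta\,(g(C)+g'(C))$ for all $C$;*
3. *$\|\mathbb EH-b\|_1\le2\varphi(g)$;*
4. *$\mathbb E\varphi(H)\ge\varphi(b)-3\varphi(g)$.*

*Proof.* Let $\tau=w(g)$ and $u=g'-g$. Call $C$ *blocked* if $g(C)+2\delta u(C)>\tau$. For a blocked client, $0<2\delta u(C)\le2\delta L\tau=\tau/2$, and hence $g(C)>\tau/2\ge2\delta u(C)$. Also $u(C)\le\alpha(C)-g(C)$. Therefore
$$\delta u(C)\le\tfrac12\min\{g(C),\alpha(C)-g(C)\}\le g(C)\big(1-g(C)/\alpha(C)\big).$$
Let $A$ and $A'$ be the sums of $|u(C)|$ over blocked and unblocked clients, respectively. We have shown that $\delta A\le\varphi(g)$.

If $A'\le A$, let $H$ equal $g'$ with probability $\delta$ and $g$ otherwise. Then $\mathbb EH=b$, which gives properties 1–3. Property 4 holds because $\varphi(b)\le\varphi(g)+\delta(A+A')\le3\varphi(g)$.

If $A'>A$, let $\theta=A/A'$ and define the deterministic vector
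$$H(C)=\begin{cases}g(C)&\text{if $C$ is blocked,}\\ g(C)+\delta\big(u(C)+\theta|u(C)|\big)&\text{otherwise.}\end{cases}$$
For unblocked $C$, the entry $H(C)$ lies between $g(C)$ and $g(C)+2\delta u(C)$. So every entry $H(C)$ is at most $\tau$ and lies between $g(C)$ and $g'(C)$. Every client in the support of $g$ or $g'$ has critical capacity at least $\tau$.

The difference $H-b$ equals $-\delta|u|$ on blocked clients and $\delta\theta|u|$ on the others. Hence $|H|=|b|\le\beta(B)$, so $H$ is a plan and properties 1 and 2 hold. Finally, $\|H-b\|_1=2\delta A\le2\varphi(g)$, which gives properties 3 and 4. ∎

The *scale* of a plan $g$ is $\lfloor\log_Lw(g)\rfloor$. Let $P_{B,W}$ be the probability that $G_B$ has scale $W$. The random plan $G^{\rm blend}_B$ is generated as follows.

1. Draw a scale $W$ with probability $P_{B,W}$.
2. Draw two plans independently from $G_B$ conditioned on scale $W$. Name them $g,g'$ so that $w(g)\le w(g')$.
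3. Output $H(g,g')$ with probability $a=\frac1{2(1-\delta)}$, and output $g'$ otherwise.

It has $O(m^2)$ outcomes, which can be listed with their probabilities.

**The Algorithm.** Solve the linear program, apply Lemma 1 to each of $G$, $G^{\rm tilt}$ and $G^{\rm blend}$, and return the best of the three solutions.

### 2.3 Analysis

We need two refinements of the truncation inequality in [4]. We apply them first and prove them at the end of this section.

**Theorem 4.** *Let $X_1,\dots,X_n\in[0,1]$ be independent and finitely supported. Put $Y=\min\{1,\sum_iX_i\}$ and*
$$\lambda=\sum_i\mathbb EX_i,\qquad s=\sum_i(\mathbb EX_i)^2,\qquad q=\sum_i\mathbb E[X_i(1-X_i)].$$

*(a) If $\lambda\le1$, then $\mathbb EY\ge(1-1/e)\lambda+s/(2e)$.*

*(b) For every value of $\lambda$, $\mathbb EY\ge1-e^{-\lambda}+\frac12q^2e^{-\lambda-q}$.*

For a profile $G'$, let $Q(G')=\sum_B\mathbb E\varphi(G'_B)$ and
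$$\operatorname{gain}(G')=\operatorname{val}(G')-(1-1/e)Z.$$

**Lemma 3.** *Suppose $G'$ has loads $\lambda_C+d_C$, where $|d_C|\le\rho\lambda_C$ for all $C$ and $0\le\rho\le1/20$. Then*
$$\operatorname{gain}(G')\ge\frac1e\sum_C\alpha(C)d_C-\frac\rho2\sum_C\alpha(C)|d_C|+\frac{Q(G')^2}{20Z}.$$

*Proof.* Clients with $\lambda_C=0$ receive no flow and can be ignored. Fix another client $C$, and let $Y_C$ and $q_C$ be as in Theorem 4 for the variables $G'_B(C)/\alpha(C)$. We drop the subscript $C$.

Taylor's theorem gives
$$1-e^{-\lambda-d}\ge1-e^{-\lambda}+e^{-\lambda}d-d^2/2.$$
The second derivative of $1-e^{-x}$ is at most $-1/e$ on $[0,1]$, so
$$1-e^{-\lambda}\ge(1-1/e)\lambda+\lambda(1-\lambda)/(2e).$$
Since $0\le e^{-\lambda}-1/e\le1-\lambda$, we have $e^{-\lambda}d\ge d/e-\lambda(1-\lambda)/20$. Also $d^2\le\rho|d|$ and $q\le\lambda+d\le1.05\lambda$. Using $\frac1{2e}-\frac1{20}\ge\frac18$ and $\frac12e^{-2.1}\ge\frac1{20}$, Theorem 4(b) yields
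$$\mathbb EY\ge(1-1/e)\lambda+\frac de-\frac{\rho|d|}2+\frac{\lambda(1-\lambda)}8+\frac{q^2}{20}.$$
As $q\le1.05\lambda$, the term $\lambda(1-\lambda)/8$ is at least $(1-\lambda)q^2/(20\lambda)$. The last two terms therefore sum to at least $q^2/(20\lambda)$.

Multiply by $\alpha(C)$ and sum over clients. Since $\sum_C\alpha(C)q_C=Q(G')$, the Cauchy–Schwarz inequality gives $\sum_C\alpha(C)q_C^2/\lambda_C\ge Q(G')^2/Z$. ∎

Two quantities decide which profile gains. For each scale $W$ of positive probability, let $\bar g_{B,W}$ be the mean of $G_B$ conditioned on that scale. Define
$$D_B=\mathbb E\big(|G_B|-V_B\big)_+,\qquad T_B=\sum_WP_{B,W}\,\varphi(\bar g_{B,W}),$$
and let $D=\sum_BD_B$ and $T=\sum_BT_B$.

**Lemma 4.** *If $D\ge\varepsilon Z$, then $\operatorname{gain}(G^{\rm tilt})\ge\varepsilon^2Z/60$.*

*Proof.* Lemma 3 applies with $\rho=\varepsilon/20$. We have $\sum_C\alpha(C)|d_C|\le\rho Z$ and
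$$\sum_C\alpha(C)d_C=\rho\sum_B\operatorname{Cov}\big(\mathbf 1[\,|G_B|>V_B],\,|G_B|\big)=\rho D.$$
So the gain is at least $\big(\frac1{20e}-\frac1{800}\big)\varepsilon^2Z\ge\varepsilon^2Z/60$. ∎

**Lemma 5.** *If $T\ge\varepsilon Z$, then $G$ or $G^{\rm blend}$ has gain at least $\varepsilon^4\delta^2Z/(2\cdot10^7)$.*

*Proof.* Write $Q=Q(G)$. If $Q\ge\varepsilon^2\delta Z/1000$, Lemma 3 with $\rho=0$ proves the claim for $G$. Assume from now on that $Q<\varepsilon^2\delta Z/1000$.

Consider the plans $g,g'$ drawn at $B$, and let $b=(1-\delta)g+\delta g'$. Before they are sorted, each of the two plans is distributed as $G_B$. Hence
$$\mathbb E(g+g')=2\,\mathbb EG_B,\qquad \mathbb E\varphi(g)\le2\,\mathbb E\varphi(G_B).$$
The choice of $a$ gives $ab+(1-a)g'=(g+g')/2$, so
$$\mathbb EG_B^{\rm blend}-\mathbb EG_B=a\,\mathbb E(H-b).$$
As $a\le1$, properties 1–3 of Lemma 2 show that the changes in load satisfy
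$$\sum_C\alpha(C)d_C=0,\qquad |d_C|\le2\delta\lambda_C,\qquad\sum_C\alpha(C)|d_C|\le4Q.$$

For $x,x'\in[0,1]$ and $y=(1-\delta)x+\delta x'$, expanding the product gives
$$y(1-y)\ge\delta(1-\delta)\big[x(1-x')+x'(1-x)\big].$$
Apply this with $x=g(C)/\alpha(C)$ and $x'=g'(C)/\alpha(C)$. The right side is symmetric in the two plans, which were drawn independently given $W$. Thus $a\,\mathbb E[\varphi(b)\mid W]\ge\delta\,\varphi(\bar g_{B,W})$. By property 4,
$$Q(G^{\rm blend})\ge\delta T-6Q\ge0.99\,\varepsilon\delta Z.$$
Lemma 3 with $\rho=2\delta\le1/20$ now gives
$$\operatorname{gain}(G^{\rm blend})\ge-4\delta Q+\frac{(0.99\,\varepsilon\delta)^2Z}{20}\ge\frac{\varepsilon^2\delta^2Z}{25}.\qquad∎$$

**Lemma 6.** *Let $k=\log_L(4\Delta)+2$. If $D,T\le\varepsilon Z$, then $\operatorname{gain}(G)\ge(1-10\varepsilon)Z/(2ek)$.*

*Proof.* Let $S_B=\sum_C(\mathbb EG_B(C))^2/\alpha(C)$. By Theorem 4(a), $\operatorname{gain}(G)\ge\sum_BS_B/(2e)$. It therefore suffices to prove
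$$S_B\ge(V_B-8D_B-2T_B)/k.\tag{1}$$
This is trivial if $V_B=0$. Otherwise, write $V=V_B$, $P_W=P_{B,W}$ and $\bar g_W=\bar g_{B,W}$. Call an outcome $g$ of $G_B$ *typical* if $V/2\le|g|\le2V$.

The widths of typical plans are within a factor $4\Delta$ of each other. Indeed, if $B$ reaches at most $\Delta$ clients, the largest entry of a typical plan lies in $[V/(2\Delta),2V]$, and taking a maximum with $\eta_{\min}(B)$ cannot increase the ratio of two such entries. Otherwise all widths lie in $[\eta_{\min}(B),\Delta\eta_{\min}(B)]$. So the set $\mathcal W$ of scales of typical plans has at most $k$ elements.

Define $c_W=\min\{V,\sum_C\bar g_W(C)^2/\alpha(C)\}$. The sum here equals $|\bar g_W|-\varphi(\bar g_W)$, so Jensen's inequality gives
$$c_W\ge\mathbb E\big[\min\{V,|G_B|\}\mid W\big]-\varphi(\bar g_W).$$
Every outcome $g$ satisfies
$$\min\{V,|g|\}\cdot\mathbf 1[g\text{ typical}]\ge V-2\big||g|-V\big|,$$
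and $\mathbb E\big||G_B|-V\big|=2D_B$. Hence $\sum_{W\in\mathcal W}P_Wc_W\ge V-4D_B-T_B$.

Finally, expand $\mathbb EG_B=\sum_WP_W\bar g_W$ in $S_B$ and drop the nonnegative cross terms. Since $P_W^2\ge2P_W/k-1/k^2$ and $0\le c_W\le V$,
$$S_B\ge\sum_{W\in\mathcal W}P_W^2c_W\ge\frac2k(V-4D_B-T_B)-\frac Vk .$$
This is (1). ∎

*Proof (Theorem 2).* One of Lemmas 4–6 always applies. So the algorithm returns a solution of value at least
$$\Big(1-\frac1e+\min\Big\{\frac{\varepsilon^2}{60},\ \frac{\varepsilon^4\delta^2}{2\cdot10^7},\ \frac{1-10\varepsilon}{2ek}\Big\}-\frac1K\Big)Z.$$
For large $\Delta$, choose integers
$$1/\varepsilon=\Theta(\ln\ln\Delta),\qquad L=\Theta\Big(\frac{\sqrt{\ln\Delta}}{(\ln\ln\Delta)^3}\Big),\qquad K=\Theta(\ln^2\Delta).$$
The first two terms in the minimum are $\Omega(\gamma(\Delta)\ln\ln\Delta)$. Since $k=(2+o(1))/\gamma(\Delta)$, the third is $(\frac1{4e}-o(1))\gamma(\Delta)$. Also $1/K=o(\gamma(\Delta))$. This proves the theorem for all $\Delta\ge\Delta_0$, where $\Delta_0$ is an absolute constant. For smaller $\Delta$, run the algorithm with $\Delta_0$. ∎

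*Proof (Theorem 4).* (a) Let $y_i=\mathbb EX_i$. Since $Y\ge1-\prod_i(1-X_i)$, we have $\mathbb EY\ge1-\prod_i(1-y_i)$. Here $s\le1$, and Cauchy–Schwarz gives $s^2\le\lambda\sum_iy_i^3\le\sum_iy_i^3$. We use $1-y\le e^{-y-y^2/2-y^3/3}$ on $[0,1]$ and $e^{-t-t^2}\le1-t$ on $[0,1/2]$ to obtain
$$\prod_i(1-y_i)\le e^{-\lambda}e^{-s/2-s^2/3}\le e^{-\lambda}(1-s/2).$$
The claim follows from $1-e^{-\lambda}\ge(1-1/e)\lambda$ and $e^{-\lambda}\ge1/e$.

(b) We begin with a standard Poisson comparison. For $x\ge0$ and independent copies $X_i^{(1)},X_i^{(2)},\dots$ of $X_i$, the sequence
$$j\mapsto\mathbb E\min\{1,\ x+X_i^{(1)}+\dots+X_i^{(j)}\}$$
has nonincreasing increments. By Jensen's inequality, replacing $X_i$ by the sum of a Poisson(1) number of independent copies does not increase $\mathbb EY$. Do this for every $i$. The resulting sum is distributed as $\xi_1+\dots+\xi_N$, where $N$ is Poisson($n$) and the $\xi_j$ are independent draws from the uniform mixture of the laws of the $X_i$. Thus
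$$\mathbb E\xi_j=\frac\lambda n,\qquad\mathbb E[\xi_j(1-\xi_j)]=\frac qn,\qquad\mathbb E(1-\xi_j)^2=1-\frac{\lambda+q}n.$$

Given $\xi=(\xi_1,\dots,\xi_N)$, toss independent coins with these head probabilities. Let $J$ be the number of heads and $\pi_j=\Pr[J=j\mid\xi]$. Since $\sum_j\xi_j=\mathbb E[J\mid\xi]$,
$$\min\Big\{1,\sum_j\xi_j\Big\}-(1-\pi_0)=\min\big\{\pi_0,\ \mathbb E[(J-1)_+\mid\xi]\big\}\ge\pi_0\pi_2 .$$
We have $\mathbb E\pi_0=e^{-\lambda}$ and
$$\pi_0\pi_2=\sum_{i<j}\xi_i(1-\xi_i)\,\xi_j(1-\xi_j)\prod_{l\ne i,j}(1-\xi_l)^2.$$
The identity $\mathbb E\big[\binom N2t^{N-2}\big]=\frac{n^2}2e^{-n(1-t)}$ gives $\mathbb E[\pi_0\pi_2]=\frac12q^2e^{-\lambda-q}$. ∎

## 3 Lower Bounds

### 3.1 From Hypergraphs to Networks

Consider a hypergraph without isolated vertices, given as a list of $M$ hyperedges of size at most $r$. Its *color value* is the maximum, over all colorings $\chi$ of the vertices with colors $1,\dots,k$, of the average of $|\chi(I)|/k$ over hyperedges $I$.

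For an integer $L\ge2$, we build a network with one base-station per vertex. For each hyperedge $I$ and color $j$, create a *group* $(I,j)$ of $L^{k-j}$ clients, each with demand $L^j$. Their critical capacity is $L^j$ to base-stations in $I$, and zero to all others. The total demand is $\Lambda=kML^k$. Set every budget to $\Lambda$, so that budgets never bind. The spread is at most $L^k$, and $m\le ML^k$.

We may assume that the assigned capacities have the form $\tau(B)=L^{\chi(B)}$ for a coloring $\chi$. The satisfied fraction of the demand of group $(I,j)$ is then
$$\min\Big\{1,\sum_{B\in I:\ \chi(B)\le j}L^{\chi(B)-j}\Big\}.\tag{2}$$
All groups have the same total demand. Expression (2) equals 1 if $j\in\chi(I)$. For a fixed $B\in I$, the terms with $j>\chi(B)$ sum to at most $1/(L-1)$. Therefore
$$\text{color value}\ \le\ \frac{\mathrm{OPT}}\Lambda\ \le\ \text{color value}+\frac r{k(L-1)}.\tag{3}$$

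We will also describe hypergraphs by distributions over hyperedges. If a distribution has $s$ outcomes, list each outcome of probability $p$ exactly $\lceil ps/\varepsilon\rceil$ times. The list has length at most $s/\varepsilon+s$, and the color value changes by at most $\varepsilon$.

### 3.2 The Integrality Gap

*Proof (Theorem 3).* Let $L$ be large, and put
$$\sigma=1/L,\qquad k=L\lfloor L/\ln L\rfloor,\qquad r=(1-\sigma)k.$$
Then $r$ is an integer and $\sigma^2=o(1/k)$. Take $k^4$ vertices and $M=k^9$ independent uniformly random $r$-subsets as hyperedges.

In the linear program, set $p(B,L^i)=1/k$, and set $f_{L^i}(B,C)=L^i/k$ whenever $\eta(B,C)\ge L^i$. A client in group $(I,j)$ has load $\frac rk\sum_{i=1}^j\sigma^{j-i}=1-\sigma^j$. This solution is feasible, so $Z/\Lambda\ge1-o(1/k)$.

Next we bound OPT. Apply Hoeffding's inequality and a union bound over the $k^{k^4}$ colorings. For some choice of hyperedges, the average of (2) exceeds its expectation by at most $k^{-2}$ for every coloring. Sampling the $r$ vertices with replacement changes that expectation by at most $r^2/k^4\le k^{-2}$. So it suffices to bound the expectation for a fixed coloring and $r$ independent vertices.

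Suppose a fraction $z_j/k$ of the vertices has color $j$, so the $z_j$ average to 1. Define
$$F(z)=1-(1-z/k)^r,\qquad\psi(z)=(1-z/k)^{r-1}.$$
Bound (2) by 1 when color $j$ is present, and by the untruncated sum otherwise. Its expectation is then at most
$$F(z_j)+(1-\sigma)\sum_{i<j}\sigma^{j-i}\psi(z_j)z_i.\tag{4}$$

Let $t$ be the average of $(1-z_j)_+$, which equals the average of $(z_j-1)_+$. The function $F$ is concave on $[0,k]$, and $F''\le-1/4$ on $[0,1]$ for large $L$. Hence
$$F(z)\le F(1)+F'(1)(z-1)-(1-z)_+^2/8,$$
and the average of $F(z_j)$ is at most $F(1)-t^2/8$. The function $\psi$ is decreasing and 1-Lipschitz, so
$$\psi(z_j)z_i\le\psi(1)z_i+(1-z_j)_++(z_i-1)_+ .$$
The weights $(1-\sigma)\sigma^{j-i}$, for $i<j$, sum to at most $\sigma$ over either index. The average of (4) over $j$ is therefore at most
$$F(1)+\sigma\psi(1)+2\sigma t-t^2/8\ \le\ F(1)+\sigma\psi(1)+8\sigma^2 .$$
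Moreover,
$$F(1)+\sigma\psi(1)=1-e^{-1+\sigma-1/(2k)+o(1/k)}\big(1-\sigma+o(1/k)\big)=1-\frac1e+\frac{1+o(1)}{2ek}.$$
It follows that $\mathrm{OPT}/Z\le1-1/e+(1+o(1))/(2ek)$.

Given $\Delta$, take the largest $L$ with $k^9L^k\le\Delta$. Then $m\le\Delta$ and $\ln\Delta=(1+o(1))L^2$, so $1/k=(\frac12+o(1))\gamma(\Delta)$. ∎

### 3.3 Hardness of Approximation

*Proof (Theorem 1(a) and (b)).* We use the symmetry of 3-coloring, as in [9]. Petrank [12] showed that, for some $c_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $c_0$ fraction of the edges monochromatic.

Given a graph on $N$ vertices, consider the following two-prover game. One prover receives a tuple $v$ of $\ell$ independent random edges and answers with a proper 3-coloring of each edge separately. There are $k=6^\ell$ such answers. The other prover receives a tuple $u$ containing a random endpoint of each edge, and answers with an element of $[3]^\ell$. They win if the restriction $\pi_{uv}(a)$ of the first answer $a$ equals the second answer. In the NO case, the game with $\ell=1$ has value at most $1-c_0/2$. By Raz's parallel repetition theorem [13], the value for general $\ell$ is at most $2^{-c_1\ell}$, for an absolute constant $c_1>0$.

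Fix an integer $h\ge2$, and choose $\ell=O(\log h)$ so that this bound is at most $h^{-7}$. The vertices of our hypergraph are the pairs $(v,a)$. To draw a hyperedge, draw $u$, then draw $v_1,\dots,v_h$ independently conditioned on $u$, and draw a uniformly random map $z:[3]^\ell\to[h]$. The hyperedge is
$$\{(v_i,a):\ i\in[h],\ z(\pi_{uv_i}(a))=i\}.$$
It has at most $hk$ vertices.

*YES case.* Let $a_v$ and $b_u$ be the answers given by a proper 3-coloring. The group $S_3^\ell$, of order $k$, acts simply transitively on the answers to $v$, and its action commutes with restriction. Give $(v,s\cdot a_v)$ the color $s$. For every $s$, the hyperedge contains $(v_i,s\cdot a_{v_i})$ with $i=z(s\cdot b_u)$. So the color value is 1.

*NO case.* Fix a $k$-coloring and let $j$ be a uniformly random color. Let $A_j(v)$ be the set of answers $a$ for which $(v,a)$ has color $j$, and put $J_i=\pi_{uv_i}(A_j(v_i))$. We have $\mathbb E\sum_i|A_j(v_i)|=h$. By Markov's inequality, all $h$ lists have size at most $h^2$ with probability at least $1-1/h$.

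For fixed $j$, consider this strategy. The first prover answers with a random element of $A_j(v)$. The second samples $v'$ conditioned on $u$ and answers with the restriction of a random element of $A_j(v')$. A prover with an empty list answers arbitrarily. If both lists have size at most $h^2$ and their restrictions intersect, the provers win with probability at least $h^{-4}$. That event therefore has probability at most $h^{-3}$. A union bound over pairs shows that $J_1,\dots,J_h$ are pairwise disjoint with probability at least $1-2/h$.

When they are disjoint, color $j$ is absent from the hyperedge with probability $(1-1/h)^{\sum_i|J_i|}$ over $z$. By Jensen's inequality, it is absent with overall probability at least $(1-1/h)^h-2/h$. So the color value is at most $1-1/e+O(1/h)$.

Convert the distribution to a list with error $1/h$, and apply (3) with $L=h^2+1$. Then $\mathrm{OPT}/\Lambda$ equals 1 in the YES case and is at most $1-1/e+O(1/h)$ in the NO case. The network can be built in time polynomial in $N^{\ell h}h^{3^\ell}L^k$. Taking $h$ to be a large constant proves (a).

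For (b), take $h=\lceil\ln N\rceil$. The running time and $m$ are then at most $\exp((\ln N)^{c_2})$ for a constant $c_2$, and $m\to\infty$. With $c=1/(2c_2)$ we have $(\ln m)^{-c}\ge(\ln N)^{-1/2}$, which exceeds the $O(1/h)$ error for large $N$. ∎

*Proof (Theorem 1(c)).* A bipartite unique game has a permutation $\pi_{uv}$ of $[R]$ on each edge. Labels $a_u,a_v$ satisfy the edge if $\pi_{uv}(a_v)=a_u$. The UGC states that for every small $\kappa>0$ there is an $R$ for which it is NP-hard to distinguish games where a $1-\kappa$ fraction of the edges can be satisfied from games where at most a $\kappa$ fraction can.

Let $k$ be a large prime and $\varepsilon=k^{-2}$. Define a distribution $\mu$ on $\mathbb F_k^k$ as follows. With probability $1-\varepsilon$, output $(si+t)_{i\in\mathbb F_k}$ for independent uniform $s,t\in\mathbb F_k$. Otherwise output a uniform vector. This distribution is pairwise independent, with uniform marginals and full support. Its entries are all distinct with probability at least $1-1/k-\varepsilon$.

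Draw vectors $z_i\in\mathbb F_k^R$, for $i\in\mathbb F_k$, so that the $R$ columns $(z_i(a))_i$ are independent samples from $\mu$. We use the following case of Mossel's theorem [10], as stated in [3, Theorem 2.5]. There are $d,\zeta>0$, depending only on $k$, such that every $F:\mathbb F_k^R\to[0,1]$ with $\operatorname{Inf}_a^{\le d}(F)<\zeta$ for all $a$ satisfies
$$\mathbb E\prod_iF(z_i)\ge(\mathbb EF)^k-\varepsilon.\tag{5}$$
Here $\operatorname{Inf}_a^{\le d}(F)$ is the total squared Fourier weight of $F$ on characters that involve coordinate $a$ and at most $d$ coordinates in all. It is convex in $F$ and at most 1, and its sum over $a$ is at most $d$.

Choose $\kappa\le\min\{k^{-3},\varepsilon\zeta^2/(4kd)\}$. The vertices of the hypergraph are the pairs $(v,z)$, where $v$ is a right vertex of the game and $z\in\mathbb F_k^R$. To draw a hyperedge, let $u$ be the left endpoint of a random edge, draw $k$ independent random neighbors $v_i$ of $u$, and output $\{(v_i,z_i\circ\pi_{uv_i}):i\in\mathbb F_k\}$.

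*YES case.* Color $(v,z)$ with $z(a_v)$. When all $k$ sampled edges are satisfied, the colors in the hyperedge are $(z_i(a_u))_i$. So the color value is at least $1-1/k-\varepsilon-k\kappa\ge1-1/k-2\varepsilon$.

*NO case.* Fix a coloring. Let $f_{v,j}(z)$ indicate that $(v,z)$ does not have color $j$, and let $F_{u,j}(z)=\mathbb E_vf_{v,j}(z\circ\pi_{uv})$, where $v$ is a random neighbor of $u$. Call $u$ *influential* if $\operatorname{Inf}_a^{\le d}(F_{u,j})\ge\zeta$ for some $a$ and $j$, and label it by such an $a$. By convexity, at least a $\zeta/2$ fraction of its neighbors $v$ satisfy $\operatorname{Inf}^{\le d}_{\pi_{uv}^{-1}(a)}(f_{v,j})\ge\zeta/2$.

Each $v$ has at most $2kd/\zeta$ coordinates with degree-$d$ influence at least $\zeta/2$ in some $f_{v,j}$. Label $v$ by a random one of them, if there is any. The expected fraction of satisfied edges is at least $\Pr[u\text{ influential}]\cdot\zeta^2/(4kd)$. Hence $\Pr[u\text{ influential}]\le\varepsilon$.

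Given $u$, color $j$ is absent from the hyperedge with probability $\mathbb E\prod_iF_{u,j}(z_i)$. The means $\mathbb EF_{u,j}$ average to $1-1/k$ over $j$. By (5) and Jensen's inequality, the color value is at most $1-(1-1/k)^k+2\varepsilon$.

Convert the distribution to a list with error $\varepsilon$, and apply (3) with $r=k$ and $L=\lceil k\ln k\rceil$. The ratio of the NO optimum to the YES optimum, each divided by $\Lambda$, is at most
$$\frac{1-1/e+1/(2ek)+o(1/k)}{1-1/k-o(1/k)}=1-\frac1e+\frac{1-1/(2e)+o(1)}k .$$
Given $\Delta$, take the largest prime $k$ with $L^k\le\Delta$. By the prime number theorem, $1/k=(1+o(1))\gamma(\Delta)$. The ratio is therefore below $1-1/e+\gamma(\Delta)$ for large $\Delta$. ∎

## 4 Conclusion

The ratio $1-1/e$ for maximum bipartite flow with adaptive channel width can be beaten deterministically. On general instances it cannot be beaten by a constant unless P = NP. On instances of spread at most $\Delta$, the worst ratio of OPT to the value of the linear program is $1-1/e+(\frac1{4e}+o(1))\gamma(\Delta)$, and our algorithm attains this bound. Assuming the UGC and P ≠ NP, the best polynomial-time gain is $\Theta(\gamma(\Delta))$. It remains open whether a stronger relaxation improves the constant $1/(4e)$, and whether the hardness in terms of $m$ alone can be sharpened to $O(\gamma(m))$.
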